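# OPTIMAL RATES FOR MINIMIZING A BROWNIAN PATH WITH A LIMITED NUMBER OF ADAPTIVE ROUNDS

Claude

*Autonomous unpublished manuscript*

We study algorithms that approximate the minimum of a function on the unit interval from at most $n$ values requested in $k$ batches, with $n$ known in advance. Under Wiener measure, and for every sequence $k=k_n$, the smallest error attainable in probability is
$$\exp\Big(-\big(\tfrac12+o(1)\big)\min\{k\log(1+n/k),\ n/\log n\}\Big).$$
Thus $(1+o(1))\,n/(\log n\log\log n)$ batches are necessary and sufficient to match, to first order, the exponent of the best sequential algorithm. The optimal exponent is approached by algorithms whose normalized errors have the limiting distribution found by Calvin (1997) at rate $n^{-(1-\delta)}$. For fixed $k$, the smallest mean error is of exact order $n^{-k/2}$.

## 1. Introduction

This paper determines how the error of global minimization under the Brownian motion model depends on the number of times the searcher may adapt. The objective function is a standard Brownian path on $[0,1]$, which may be observed at $n$ sites in all. The observations are made in $k$ rounds. The sites of a round are chosen together, using the values returned in earlier rounds. Nonadaptive algorithms have $k=1$ and fully sequential ones have $k=n$. We write $\Delta_n$ and $\Gamma_n$ for the errors of the best site in value and in location.

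The main result of Calvin (1997), his Theorem 4.3, provides algorithms for which
$$\big(\sqrt{c_n}\,\Delta_n,\ c_n\Gamma_n\big)\to_{\mathscr D}(\Delta,\Gamma)\tag{1.1}$$
with $c_n=n^{2-\delta}$ and an explicit limit. His local searches are steered only by a nonadaptive global sample, so they can be run in two rounds. We show that for any numbers of rounds $k_n$, the possible normalizations $c_n\to\infty$ are governed by
$$\alpha_n=\frac{k_n\,(c_n^{1/k_n}-1)}{n},\qquad \beta_n=\frac{\log c_n\,\log n}{n}.\tag{1.2}$$
If $\alpha_n\to0$ and $\limsup\beta_n<1$, then (1.1) is achieved in $k_n$ rounds by algorithms that know $n$ in advance. If $\alpha_n\to\infty$ or $\liminf\beta_n>1$, then $\sqrt{c_n}\Delta_n\to\infty$ in probability for all algorithms with $k_n$ rounds.

In particular, two rounds allow every $c_n=o(n^2)$, and a fixed number $k$ of rounds allows every $c_n=o(n^k)$. The exponent improves until $k$ reaches $n/(\log n\log\log n)$, where it levels off at the sequential optimum. Equivalently, the number of observations needed for error $\varepsilon$ at a fixed confidence level is of exact order
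$$k(\varepsilon^{-2/k}-1)+\log(1/\varepsilon)\log\log(1/\varepsilon)\tag{1.3}$$
as $\varepsilon\to0$, uniformly in $k$. For fixed $k$ we also show that the smallest $L_p$ error, $p<\infty$, is of order $n^{-k/2}$, with no logarithmic factor.

Earlier work mainly concerns the two ends of this range. For one round, Ritter (1990) found the optimal order $n^{-1/2}$, and Asmussen, Glynn and Pitman (1995) found the limit law for a uniform grid. Without a limit on rounds, arbitrarily high polynomial rates were obtained by Calvin (2010) with bounded memory, and in $L_p$ by Calvin, Hefter and Herzwurm (2017), building on Calvin (2011). Grill, Valko and Munos (2018) reach error $\varepsilon$ with probability $1-\varepsilon$ using $O(\log^2(1/\varepsilon))$ observations on average, which corresponds to the rate $\exp(-c\sqrt n)$. Calvin (2007) proved a lower bound of the form $\exp(-Cn/\log n)$. [Calvin (2001) states a rate $\exp(-n\delta_n)$ with $\delta_n\to0$ arbitrarily slowly. When $\delta_n\log n\to\infty$ this is incompatible with Theorem 5.2 below, and we do not use it.] We know of no earlier lower bound for this problem that depends on the number of rounds when $k\ge2$.

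Several of our tools are borrowed. Scoring intervals by a Brownian bridge crossing probability follows Calvin, Hefter and Herzwurm (2017), in the spirit of Kushner (1964). The same three authors bound the cost by an integral of the inverse squared height of the path. A related functional governs the search for the maximum of a random walk [Odlyzko (1995); Chassaing, Marckert and Yor (2003)]. Grill, Valko and Munos (2018) count nearly optimal points by splitting the path at its extremum. The form of the first term in (1.3) is familiar from parallel search for unimodal functions [Karp and Miranker (1968)].

Section 2 describes the algorithm, and Section 3 collects estimates for the path near its minimizer. Section 4 proves the convergence results and Section 5 the matching lower bounds.

## 2. Notation and the subdivision rule

Let $B$ be a standard Brownian motion on $[0,1]$, with minimum $B^*$ attained at $t^*$, and put $f=B-B^*$. An *algorithm with $k$ rounds and budget $n$* selects, in each of $k$ rounds, a finite and possibly empty set of sites at which $B$ is observed. This set, including its size, is a measurable function of the earlier observations and of auxiliary randomness independent of $B$. The total number of observations is always at most $n$. The value $B(0)=0$ is known for free. If $t_n^*$ is the site with the smallest known value, then
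$$\Delta_n=f(t_n^*),\qquad\Gamma_n=|t_n^*-t^*|.$$

Let $\mathscr F_j$ denote the information available after round $j$. Given $\mathscr F_j$, the pieces of $B$ between consecutive sites are independent Brownian bridges. For consecutive sites $s<t$ and $y\le\min\{B(s),B(t)\}$,
$$P\Big(\min_{[s,t]}B\le y\ \Big|\ \mathscr F_j\Big)=\exp\Big(-\frac{2(B(s)-y)(B(t)-y)}{t-s}\Big).\tag{2.1}$$

Let $R_1,R_2$ be independent three-dimensional Bessel processes started at $0$, and set $R(u)=R_1(u)$ and $R(-u)=R_2(u)$ for $u\ge0$. The variable $\Delta$ is the minimum of $R$ over an independent Poisson process of unit intensity, and $\Gamma$ is the distance from $0$ to the minimizing point. We use the following consequence of Theorems 3.1 and 3.2 of Calvin (1997).

**THEOREM 2.1.** *Let $U_1,U_2,\dots$ be independent and uniform on $[0,1]$, independent of $B$, and let $U_N^*$ minimize $B$ among the first $N$. Then*
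$$\big(\sqrt N f(U_N^*),\ N|U_N^*-t^*|\big)\to_{\mathscr D}(\Delta,\Gamma).$$
*Moreover, $P(\Delta\le y)=\tanh^2(y\sqrt2)$ for $y>0$.*

Our basic procedure has parameters $\eta\in(0,1/10]$, $L\ge1/\eta$, $m\ge4L$ and a number of rounds $K$. Put $\theta=(1-\eta)^{-3}<2$ and $h_j=m^{-j}$. The procedure maintains a family $\mathscr L_j$ of *live* intervals $I$, each with a *score* $x_I$.

> Start with $\mathscr L_0=\{[0,1]\}$ and give this interval score $0$. For $j=1,\dots,K$:
>
> 1. Cut each $I\in\mathscr L_{j-1}$ into $\nu_I$ equal pieces, where
> $$\nu_I=\Big\lceil\max\Big\{\frac{|I|}{h_j(1+x_I)^2},\ \frac{\theta L}{1+x_I}\Big\}\Big\rceil.\tag{2.2}$$
> 2. Observe $B$, in one batch, at all endpoints of pieces where it is not yet known. Let $M_j$ be the smallest known value.
> 3. For each piece $I=[s,t]$, set $a_I=\min\{B(s),B(t)\}-M_j$ and $x_I=2a_I^2/|I|$.
> 4. Let $\mathscr L_j$ consist of the pieces with $x_I<L$.

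The two terms in (2.2) serve different purposes. There are of order $y$ live intervals with score below $y$, so refining all live intervals to mesh $h_j$ would cost about $Lm$ observations per round. The first term has summable weights and costs only $O(m)$. It still gives a mesh of order $h_j$ near $t^*$, where the score is typically bounded. If that part of the mesh falls behind, the factor $|I|$ lets it catch up in the next round.

The second term deals with intervals that are unlikely to contain $t^*$. It cuts them just finely enough that all their pieces will usually be discarded at once.

## 3. The path near its minimizer

Let $Q$ be a probability under which $t^*$ is uniform on $(0,1)$, and $t^*$, $R$ and the auxiliary randomness are independent. Put $f(t)=R(t-t^*)$ for $t\in\mathbb R$, and $B=f-f(0)$ on $[0,1]$.

Under Wiener measure the minimizer has the arcsine law, and given the minimizer the two sides of the path are independent Brownian meanders [Denisov (1984)]. A meander of length $s$ has density $\sqrt{\pi s/2}/R_1(s)$ with respect to the Bessel process [Imhof (1984)]. Hence $B$ is a standard Brownian motion under
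$$dP=\frac{dQ}{2f(0)f(1)},$$
and we work with this realization of $P$. The density belongs to $L^{3/2}(Q)$, so Hölder's inequality gives
$$E|\xi|\le C\,(E_Q|\xi|^3)^{1/3}\tag{3.1}$$
for every random variable $\xi$. In particular, tightness and convergence in probability pass from $Q$ to $P$. Unless stated otherwise, constants $C$ depend at most on $\eta$ and on the order of a moment.

The processes $e^{-s/2}R_i(e^s)$ are stationary and ergodic under $Q$, being moduli of Ornstein–Uhlenbeck processes. For $0<H\le\infty$, put $\varphi_H(u)=\min\{H,|u|/R(u)^2\}$ and $\kappa_H=E_Q\varphi_H(1)$. Then $\kappa_H\uparrow\kappa_\infty=1$. By the ergodic theorem, almost surely as $h\downarrow0$,
$$\int_{\{t\in[0,1]:\,|t-t^*|\ge h\}}\varphi_H(t-t^*)\,\frac{dt}{|t-t^*|}\sim2\kappa_H\log(1/h).\tag{3.2}$$

An *$h$-cell* is an interval $c=[ih,(i+1)h]$ with $i\in\mathbb Z$. Let $\tilde c$ be its union with its two neighbors. Call $c$ *rough* if
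$$\max_{\tilde c}R-\min_{\tilde c}R+\sqrt h>\eta\min_{\tilde c}R.$$
Let $Y(h)$ be the number of rough $h$-cells, and define
$$\rho(h)=1\vee\sup_u\frac{R(u)}{\sqrt h\,(1+|u|/h)},\qquad Z(h)=\sum_{h\text{-cells }c}\Big(1+\frac{\min_cR^2}{h}\Big)^{-2}.$$

**LEMMA 3.1.** *For each $q<\infty$, the quantities $E\rho(h)^q$, $EZ(h)^q$ and $E_QY(h)$ are bounded uniformly in $h>0$.*

**PROOF.** By (3.1) and scaling, we may work under $Q$ with $h=1$. We have
$$\rho(1)\le1+\sum_{p\ge0}2^{1-p}\max_{|u|\le2^p}R(u),$$
and the $p$th maximum has $L^q$ norm $C2^{p/2}$. This proves the first bound.

Let $N(h)$ count the $h$-cells on which $\min R\le\sqrt h$. A Bessel process started in $[0,1]$ stays above $1$ from time $1$ onward with probability bounded away from zero. Applying the strong Markov property at successive visits to $[0,1]$ spaced at least one time unit apart shows that $N(1)$ has a geometric tail. At most $4^pN(4^p)$ unit cells have $\min R\le2^p$, so
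$$Z(1)\le\sum_{p\ge0}16^{1-p}\,4^pN(4^p).$$
Each $N(4^p)$ has the law of $N(1)$, which proves the second bound.

Finally, write $R_1=|W|$ with $W$ a three-dimensional Brownian motion. For $i\ge2$, let $O_i=\max_{i-1\le u\le i+2}|W(u)-W(i-1)|$. This variable is independent of $R(i-1)$, and its law does not depend on $i$. If $[i,i+1]$ is rough, then $R(i-1)<(3O_i+1)/\eta$, an event of probability at most $C(i-1)^{-3/2}$. Sum over $i$ and treat the negative side in the same way. □

The next estimate ensures that the minimizer is not discarded.

**LEMMA 3.2.** *Let $L\ge2$ and $0<h\le1/2$. Outside an event of $Q$-probability at most $CL^5e^{-L}\log(1/h)$,*
$$2R(-s)R(t)<L(s+t)\quad\text{for all } s,t\ge0\text{ with }h\le s+t\le1.\tag{3.3}$$

**PROOF.** Put $N=\lceil L\rceil$ and $q=1+1/N$. Given $s,t$, choose integers $i\ge0$ and $1\le p\le N$ with
$$s+t\le q^{-i}\le q(s+t),\qquad\frac{p-1}N\le\frac s{s+t}\le\frac pN.$$
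Set $s'=q^{-i}p/N$ and $t'=q^{-i}(N+1-p)/N$. Then $s\le s'$, $t\le t'$ and $s'+t'\le q^2(s+t)$. The variables
$$A_1=\max_{[0,t']}R_1/\sqrt{t'},\qquad A_2=\max_{[0,s']}R_2/\sqrt{s'}$$
are independent copies of $\max_{[0,1]}R_1$, and
$$2R(-s)R(t)\le2\sqrt{s't'}A_1A_2\le q^2(s+t)(A_1^2+A_2^2)/2.$$
A violation of (3.3) therefore forces $(A_1^2+A_2^2)/2\ge L-2$ for one of at most $CL^2\log(1/h)$ pairs $(i,p)$.

For $0<\lambda<1$, Doob's $L^2$ inequality applied to $\exp(\lambda R_1^2/4)$ gives $E_Q\exp(\lambda A_1^2/2)\le4(1-\lambda)^{-3/2}$. Taking $\lambda=1-1/L$ bounds the probability for each pair by $CL^3e^{-L}$. □

## 4. Limiting behavior of the algorithms

Run the procedure of Section 2, and let $G$ be the event (3.3) with $h=h_K/2$. For $j\ge2$, say that $I\in\mathscr L_{j-1}$ *dips* if
$$\min_IB\le M_{j-1}+(1-\eta)a_I.$$
Let $\xi_j$ be the maximum of $1/\eta$ and the scores of the members of $\mathscr L_{j-1}$ that dip, with $\xi_1=1/\eta$. Define
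$$X_j=2\rho(h_j)(1+\xi_j)^2,\qquad S_j=\sum_{I\in\mathscr L_j}(1+x_I)^{-2},\qquad\bar Z_j=\sum_{p\ge1}2^{-p}Z(2^ph_j).$$
By Lemma 3.1, each moment of $\bar Z_j$ is uniformly bounded.

**LEMMA 4.1.** *After round $j$, distinct sites are at least $h_j/2$ apart. On $G$, for $1\le j\le K$ and $y\ge1$,*
$$|I|\le X_jh_j\quad(I\in\mathscr L_j),\qquad M_j-B^*\le X_j\sqrt{h_j},\tag{4.1}$$
$$\#\{I\in\mathscr L_j:1+x_I\le y\}\le36X_j^4\,y\,Z(yh_j),\tag{4.2}$$
$$S_j\le144X_j^4\bar Z_j.\tag{4.3}$$

**PROOF.** If $|I|\ge h_{j-1}/2$, then $|I|/h_j\ge m/2\ge\theta L$. Hence $\nu_I\le\lceil|I|/h_j\rceil$, and the pieces of $I$ have length at least $h_j/2$. The first assertion follows by induction.

Suppose that $I\in\mathscr L_{j-1}$ has $x_I>\xi_j$. Then $I$ does not dip, and $M_j\le M_{j-1}$, so each of its pieces $I'$ has $a_{I'}\ge(1-\eta)a_I$. The second term in (2.2) gives
$$x_{I'}\ge(1-\eta)^2\,\theta L\,\frac{x_I}{1+x_I}\ge L,$$
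where we used $x_I>1/\eta$. Thus every member of $\mathscr L_j$ comes from an interval with score at most $\xi_j$. By the first term in (2.2), its length is at most $(1+\xi_j)^2h_j$.

On $G$, a piece $I=[s,t]$ containing $t^*$ has $x_I\le2f(s)f(t)/(t-s)<L$. So $t^*$ always lies in a live interval. Evaluating $f$ at an endpoint of that interval gives
$$M_j-B^*\le\rho(h_j)\sqrt{h_j}\,\big(1+(1+\xi_j)^2\big),$$
and (4.1) follows.

If $I\in\mathscr L_j$ and $1+x_I\le y$, then one endpoint $e$ of $I$ satisfies
$$f(e)^2\le2a_I^2+2(M_j-B^*)^2\le2X_j^2\,yh_j.$$
A $yh_j$-cell containing $e-t^*$ contributes at least $1/(9X_j^4)$ to $Z(yh_j)$. Each such cell meets at most $2y+2\le4y$ of the intervals $I-t^*$. This proves (4.2). Summing over the classes $2^{p-1}\le1+x_I<2^p$ gives (4.3). □

The main point of the analysis is that the factors $X_j$ do not build up from round to round.

**LEMMA 4.2.** *For each $q<\infty$, $E[X_j^q;G]\le C$, uniformly in $j,K,m$ and $L$.*

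**PROOF.** For $j=1$ this follows from Lemma 3.1. For $j\ge2$, (2.1) shows that $I\in\mathscr L_{j-1}$ dips with conditional probability at most $e^{-\eta^2x_I}$ given $\mathscr F_{j-1}$. Hence
$$\zeta_j=\frac1{1+S_{j-1}}\sum_{I\in\mathscr L_{j-1}:\ I\text{ dips}}\frac{e^{\eta^2x_I}}{(1+x_I)^2}$$
has $E\zeta_j\le1$. Since the exponential dominates every power, for each $r$ we have
$$(1+\xi_j)^r\le C_r(1+\zeta_j)(1+S_{j-1}).\tag{4.4}$$
Take $r=8q$ and use (4.3). On $G$,
$$X_j^q\le C\rho(h_j)^q\,(1+\zeta_j)^{1/4}\,(1+\bar Z_{j-1})^{1/4}\,X_{j-1}.$$
Hölder's inequality with four equal exponents yields
$$E[X_j^q;G]\le C\,E[X_{j-1}^4;G]^{1/4}.$$
For $q=4$ this recursion keeps the fourth moments bounded. The same inequality then bounds every other moment. □

**PROPOSITION 4.3.** *Fix $\eta$, and let the other parameters vary so that $L\to\infty$ and $P(G)\to1$. The number of observations made by the procedure is at most*
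$$O_P(Km)+\big((1-\eta)^{-5}+o_P(1)\big)\,LK\log m.$$

**PROOF.** We work on $G$. The first round uses at most $m+1$ observations. Later, cutting $I$ uses $\nu_I-1$, which is less than the sum of the two terms in (2.2). Round $j+1$ therefore uses at most
$$mX_jS_j+\theta LV_j,\qquad\text{where }V_j=\sum_{I\in\mathscr L_j}\frac1{1+x_I}.$$
By (4.3) and Lemma 4.2, $E[X_jS_j;G]\le C$. It remains to prove that
$$\sum_{j=1}^{K-1}V_j\le\big((1-\eta)^{-2}+o_P(1)\big)K\log m.\tag{4.5}$$

Put $b=(\log L)^{1/4}$. By (4.2),
$$V_j\le72X_j^4\sum_{p=1}^{\lceil\log_2(1+L)\rceil}Z(2^ph_j).$$
Multiplying by $X_j^4/b^4$ shows that $E[V_j;G,X_j>b]\le C$. When $X_j\le b$, divide $\mathscr L_j$ into three groups.

The first group consists of the intervals for which $I-t^*$ meets a rough $b^2h_j$-cell. It contributes at most $4b^2Y(b^2h_j)$ to $V_j$.

The second group consists of the other intervals with $a_I^2>h_{j-1}/4$. These have $x_I\ge m/(2b)\ge2L/b$. By (4.2) with $y=1+L$, they contribute at most $CbX_j^4Z((1+L)h_j)$.

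By Lemmas 3.1 and 4.2 and Markov's inequality, all the contributions considered so far add up, over $j$, to $O_P(Kb^2)=o_P(K\log m)$.

If $I$ is in the remaining group, then $I-t^*\subset\tilde c$ for a $b^2h_j$-cell $c$ that is not rough. Since $M_j-B^*\le b\sqrt{h_j}$, the definition of roughness gives, for every $t\in I$,
$$a_I\ge(1-\eta)f(t),\qquad f(t)^2>h_j.$$
As $a_I^2\le h_{j-1}/4$, we also have $f(t)^2\le h_{j-1}$. Consequently,
$$\frac1{1+x_I}\le\frac{|I|}{2a_I^2}\le\frac1{2(1-\eta)^2}\int_I\mathbf 1\{h_j<f(t)^2\le h_{j-1}\}\,\frac{dt}{f(t)^2}.$$
The ranges of heights are disjoint for different $j$. Moreover, (3.2) gives
$$\int_0^1\mathbf 1\{f^2>h_K\}\frac{dt}{f^2}\le2+\int_0^1\mathbf 1\{|t-t^*|\ge h_K\}\frac{dt}{f^2}=(2+o_P(1))K\log m.$$
This proves (4.5). □

Adding one round of random sampling gives our main convergence result. Recall $\alpha_n$ and $\beta_n$ from (1.2).

**THEOREM 4.4.** *Let $k_n\ge1$ be integers and let $c_n\to\infty$. If $\alpha_n\to0$ and $\limsup\beta_n<1$, then there are algorithms with $k_n$ rounds and budget $n$ such that*
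$$\big(\sqrt{c_n}\,\Delta_n,\ c_n\Gamma_n\big)\to_{\mathscr D}(\Delta,\Gamma).$$
*In particular, $P(\sqrt{c_n}\Delta_n\le y)\to\tanh^2(y\sqrt2)$ for $y>0$.*

**PROOF.** Put $N=\lceil c_n\rceil$. For those $n$ with $c_n\le n$, observe $U_1,\dots,U_N$ in one round and apply Theorem 2.1. We may therefore assume $c_n>n$, which forces $k_n\ge2$ for large $n$.

Choose $\eta$ with $(1-\eta)^{-5}\limsup\beta_n<1$, and set
$$L=\log n+6\log\log n,\qquad K+1=\min\Big\{k_n,\Big\lfloor\frac{\log c_n}{\log(4L)}\Big\rfloor\Big\},\qquad m=c_n^{1/(K+1)}.$$
For large $n$ we have $K\ge1$ and $m\ge4L$. Since $\log c_n\le n$, Lemma 3.2 gives $P(G)\to1$.

We claim that $(K+1)m=o(n)$. If $K+1=k_n$, then $(K+1)m\le2\alpha_nn$. Otherwise $K+2>\log n/\log(4L)$, so $m\le(4L)^{1+1/(K+1)}\le5L$ for large $n$. In that case $(K+1)m=O(n/\log\log n)$.

Choose $\omega_n\to\infty$ with $\omega_nm=o(n)$, and write $h=h_K=m/c_n$. Run the procedure for $K$ rounds, and let $\hat t$ be the best site found. In one more round, observe those of $U_1,\dots,U_N$ that lie within $\omega_nh$ of $\hat t$. This amounts to drawing a binomial number of uniform points in that window, and their expected number is at most $4\omega_nm=o(n)$.

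Since $K\log m\le\log c_n$, Proposition 4.3 bounds the total number of observations by
$$\big((1-\eta)^{-5}\beta_n+o_P(1)\big)n.$$
We stop the algorithm if a round would exceed the budget. This happens with probability tending to zero.

By (4.1) and Lemma 4.2, $f(\hat t)=O_P(\sqrt h)$. Scaling and transience of $R$ then give $|\hat t-t^*|=O_P(h)$. Theorem 2.1 gives $|U_N^*-t^*|=O_P(h/m)$. Hence $U_N^*$ is observed with probability tending to one.

It remains to check that $U_N^*$ is better than $\hat t$. Let $e$ be a site adjacent to $\hat t$ after round $K$, and put $l=|e-\hat t|\ge h/2$. Then
$$B(e)-B(\hat t)\le\rho(h)\sqrt h\,\Big(1+\frac{|\hat t-t^*|+l}{h}\Big)=O_P(l/\sqrt h).$$
For $y=m^{-1/4}\sqrt h$, (2.1) gives
$$P\big(f(\hat t)\le y\mid\mathscr F_K\big)\le\frac{2y\,(y+B(e)-B(\hat t))}{l}=O_P(m^{-1/4}).$$
Thus $P(f(\hat t)\le y)\to0$, whereas $f(U_N^*)=O_P(m^{-1/2}\sqrt h)=o_P(y)$. It follows that $P(t_n^*=U_N^*)\to1$, and Theorem 2.1 completes the proof. □

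For a fixed number of rounds, a small change in the rule attains the order $n^{-k/2}$ in every moment.

**THEOREM 4.5.** *For each fixed $k$ there are algorithms with $k$ rounds and budget $n$ such that $(E\Delta_n^p)^{1/p}\le C_{k,p}\,n^{-k/2}$ for all $1\le p<\infty$.*

**PROOF.** It suffices to consider large $n$. Take $K=k$, $\eta=1/10$, $L=\log^2n$ and $m=n/(4k)$. In round $j+1$, divide the first term in (2.2) by
$$D_j=1\vee\sum_{I\in\mathscr L_j}\frac{|I|}{h_j(1+x_I)^2}.$$
The first terms then add up to at most $m$ in each round.

The proof of Lemma 4.1 applies with $X_j$ redefined as $2\rho(h_j)D_{j-1}(1+\xi_j)^2$, and (4.4) is unchanged. We have $D_0=1$, and $D_j\le1+X_jS_j$ on $G$. Suppose that each moment of $X_{j-1}\mathbf 1_G$ is bounded in $n$. By (4.3), (4.4) and Hölder's inequality, the same holds on $G$ for $S_{j-1}$, $D_{j-1}$, $\xi_j$ and $X_j$. By induction it holds for all $j\le k$.

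On $G$, the second terms in round $j+1$ add up to at most $CL^2X_j^4Z((1+L)h_j)$, by (4.2). Markov's inequality, Lemma 3.2 and (3.1) show that, for every $r$, the probability that $G$ fails or the budget would be exceeded is $O(n^{-r})$. We stop if necessary, and on this exceptional event we use $\Delta_n\le-B^*$ and the Cauchy–Schwarz inequality. Elsewhere $\Delta_n\le X_k(4k/n)^{k/2}$. □

## 5. Lower bounds

We first show that a round of $\nu$ observations can reduce the scale of the problem only by a factor of order $\sqrt{1+\nu}$. After each round, we reveal the whole path outside an interval around $t^*$ that contains no site. The unexplored part then has a simple conditional law.

**THEOREM 5.1.** *There is an absolute constant $A$ with the following property. For each $\delta>0$ there is $y>0$ such that, for all $n$ and $k$, every algorithm with $k$ rounds and budget $n$ satisfies*
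$$P\Big(\Delta_n\le y\,\big(A(1+n/k)\big)^{-k/2}\Big)\le\delta.$$

**PROOF.** We work under $Q$. Let $T_i(r)$ be the last time at which $R_i$ equals $r$. By the theorem of Pitman (1975), $R_i$ can be written as twice the running maximum of a Brownian motion minus that Brownian motion, and $T_i$ is then its first passage process. Thus $T_i$ is a stable subordinator, $T_i(r)$ has density
$$g_r(u)=\frac r{\sqrt{2\pi u^3}}\,e^{-r^2/(2u)},$$
and the path of $R_i$ after $T_i(r)$ is independent of the path up to $T_i(r)$. The sum $T(r)=T_1(r)+T_2(r)$ has density $g_{2r}$.

Put $J(r)=(t^*-T_2(r),\,t^*+T_1(r))$, so that $f\ge r$ outside $J(r)$. Let $\mathscr G_r$ be generated by $J(r)$, the values of $f$ outside $J(r)$, and the auxiliary randomness. These $\sigma$-fields increase as $r$ decreases.

The event $J(r)\subset(0,1)$ says that the left endpoint of $J(r)$ lies in $[0,1-T(r)]$. Given $R$, that endpoint has density $1$ on this interval. Hence, on this event, the conditional law of $(T_1(s),T_2(s))_{s\le r}$ given $\mathscr G_r$ is its law given $T(r)$ alone.

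Call $r\in\{1,\frac12,\frac14,\dots\}$ *regular* if $J(r)\subset(0,1)$ and $T(r)\ge r^2$. We claim that when $r$ is regular:

(a) the conditional density of $t^*$ given $\mathscr G_r$ is at most $C/r^2$;

(b) if $x\le1/2$ is a power of two and the event $\mathcal E$ is determined by $(T(s))_{s\le xr}$, then $Q(\mathcal E\mid\mathscr G_r)\le2x+CQ(\mathcal E)$.

To verify these, scale to $r=1$ and condition on $T(1)=\tau\ge1$. The formula for $g$ gives
$$g_a(u)\le Cg_2(\tau)\qquad(1\le a\le2,\ \ \tau/2\le u\le\tau).\tag{5.1}$$
The conditional density of $T_2(1)$ is $g_1(u)g_1(\tau-u)/g_2(\tau)$. One of $u$ and $\tau-u$ is at least $\tau/2$, and $g_1$ is bounded, so (a) follows. The conditional law of $(T(s))_{s\le x}$ has density $g_{2(1-x)}(\tau-T(x))/g_2(\tau)$ with respect to its unconditional law. By (5.1), this is bounded on $\{T(x)\le\tau/2\}$. By exchangeability of increments, $T(x)$ has conditional mean $x\tau$, so the complementary event has conditional probability at most $2x$. This proves (b).

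Now let $r$ be regular and let $F$ be a $\mathscr G_r$-measurable set of $\nu$ sites. Let $r'$ be the largest regular level not exceeding $r$ for which $J(r')\cap F=\emptyset$. Choose the integer $i\ge0$ with $4^{i-1}<1+\nu\le4^i$. For an integer $d\ge1$, put $x=2^{-i-d}$ and $z=4^{-i}2^{-d}$.

If $J(xr)$ meets $F$, then either $t^*$ is within $zr^2$ of $F$ or $T(xr)>zr^2$. By (a) and (b), this has conditional probability at most
$$C\nu z+2x+Cx/\sqrt z\le C2^{-d/2}.$$
If $J(xr)$ misses $F$ but $r'<2^{-d}xr$, then $T(s)-T(s/2)<s^2$ for each of $s=xr,xr/2,\dots,2^{-d}xr$. Unconditionally these events are independent, and each has probability $\int_0^1g_1(u)\,du<1/2$. Another application of (b) gives
$$Q\big(r'<2^{-i-2d}r\mid\mathscr G_r\big)\le C2^{-d/2}.$$
In particular $r'$ exists almost surely, and summing over $d$ yields
$$E_Q\big[(r/r')^{1/8}\mid\mathscr G_r\big]\le C_0(1+\nu)^{1/16}.\tag{5.2}$$

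Let $r_0$ be the largest regular level. It exists almost surely, by the same independence of increments, and it does not depend on the algorithm. Obtain $r_j$ from $r_{j-1}$ as above, with $F$ the set of $\nu_j$ sites chosen in round $j$. All earlier sites, including $0$, lie outside $J(r_{j-1})$. By induction, $F$ is therefore $\mathscr G_{r_{j-1}}$-measurable and $r_j$ is a stopping level. Since the levels are countable, (5.2) applies on each event $\{r_{j-1}=r\}$. Hence
$$E_Q\Big[(r_0/r_k)^{1/8}\prod_{j=1}^k(1+\nu_j)^{-1/16}\Big]\le C_0^k.$$
We have $\Delta_n\ge r_k$ and $\prod_j(1+\nu_j)\le(1+n/k)^k$. With $A=C_0^{16}$, it follows that
$$E_Q(r_0/\Delta_n)^{1/8}\le\big(A(1+n/k)\big)^{k/16}.$$
Markov's inequality, the positivity of $r_0$ and (3.1) finish the proof. □

Theorems 4.5 and 5.1 show that, for fixed $k$ and $1\le p<\infty$, the smallest $L_p$ error is of exact order $n^{-k/2}$.

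The second obstruction does not involve rounds. Its order is that of Calvin (2007), and we need the constant to locate the point where further rounds stop helping.

**THEOREM 5.2.** *Fix $\eta>0$ and put $\varepsilon=\exp(-(1+\eta)n/(2\log n))$. For any algorithms with budget $n$, $P(\Delta_n\le\varepsilon)\to0$.*

**PROOF.** Add the site $1$, which can only reduce the error. The sites cut $[0,1]$ into at most $n+1$ gaps. For a gap $I=[s,t]$, put
$$\lambda_I=\frac{2(f(s)+\varepsilon)(f(t)+\varepsilon)}{t-s}.$$
Let $\Pi$ be the conditional probability of $\{\Delta_n\le\varepsilon\}$ given the observations. Since the best known value is at least $B^*$, (2.1) gives $\Pi\le\prod_I(1-e^{-\lambda_I})$. Also $P(\Delta_n\le\varepsilon,\ \Pi<1/n)\le1/n$. It thus suffices to consider the event
$$\Delta_n\le\varepsilon,\qquad\min_I\lambda_I\ge1/n,\qquad\sum_Ie^{-\lambda_I}\le\log n.\tag{5.3}$$

Put $d=n\varepsilon^2$, so that $\log(1/d)\sim(1+\eta)n/\log n$. With probability tending to one,
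$$R(u)>\varepsilon\quad(|u|\ge d),\qquad R(u)+\varepsilon\le n\sqrt{|u|\vee d}\quad(|u|\le1).\tag{5.4}$$
The first statement follows from scaling and transience. The second follows from Chebyshev's inequality on each of $O(n)$ dyadic scales. Assume (5.3) and (5.4), and let $\mu$ be the measure $dt/|t-t^*|$ on $\{t\in[0,1]:|t-t^*|\ge d\}$.

Every gap has $\mu$-measure $O(\log n)$. Indeed, let $p\le q$ be the distances of its endpoints from $t^*$, each raised to $d$ if it is smaller. Then (5.3) and (5.4) give $q-p\le2n^3\sqrt{pq}$, so $q\le9n^6p$. A gap not containing $t^*$ has measure $\log(q/p)$. The same holds for the gap containing $t^*$, because some site lies within $d$ of $t^*$ and so $p=d$.

Fix $\gamma\in(0,1)$ and put $\Lambda=\gamma\log n$. Call a gap *exceptional* if it contains $t^*$ or has $\lambda_I<\Lambda$. By (5.3), there are at most $1+n^\gamma\log n$ such gaps. Their total $\mu$-measure is therefore $o(\log(1/d))$.

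For $u\ne0$, let $w(u)$ be the supremum of the lengths of intervals $[u_1,u_2]$ that contain $u$, do not contain $0$, and satisfy
$$2\big(R(u_1)+\sqrt{|u|/\Lambda}\big)\big(R(u_2)+\sqrt{|u|/\Lambda}\big)\ge\Lambda(u_2-u_1).$$
If $|t-t^*|\ge d$ and $t$ lies in a nonexceptional gap, that gap has length at most $w(t-t^*)$, since $\varepsilon\le\sqrt{d/\Lambda}$. Fix $H<\infty$ and set $\psi(u)=\min\{H,\,2|u|/(\Lambda w(u))\}$. Integrating the reciprocal of the gap length over the nonexceptional gaps gives
$$n+1\ge\frac\Lambda2\Big(\int\psi(t-t^*)\,\mu(dt)-o(\log(1/d))\Big).\tag{5.5}$$

For $u=1$, the value $R(u_1)$ is at most $\max_{[0,1]}R$, and $R(u_2)\le\rho(1)(2+u_2-u_1)$. Hence $w(1)\to0$ almost surely as $\Lambda\to\infty$, and continuity gives $\Lambda w(1)\to2R(1)^2$. By scaling and bounded convergence, $E_Q|\psi(u)-\varphi_H(u)|$ does not depend on $u$ and tends to zero. We may thus replace $\psi$ by $\varphi_H$ in the integral in (5.5), with an error $o_P(\log(1/d))$. Then (3.2) gives
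$$n+1\ge\big(\gamma\kappa_H(1+\eta)-o_P(1)\big)\,n.$$
Choose $\gamma$ and $H$ so that $\gamma\kappa_H(1+\eta)>1$. The last inequality then has probability tending to zero, and so does (5.3). □

Together these bounds give the converse to Theorem 4.4.

**THEOREM 5.3.** *Let $c_n\to\infty$. If $\alpha_n\to\infty$ or $\liminf\beta_n>1$, then $\sqrt{c_n}\Delta_n\to\infty$ in probability for all algorithms with $k_n$ rounds and budget $n$.*

**PROOF.** The second case follows from Theorem 5.2. In the first case we may assume $k_n\le n$, since empty rounds can be skipped and $k(c^{1/k}-1)$ decreases in $k$. Then $c_n^{1/k_n}\ge\frac12\alpha_n(1+n/k_n)$, so
$$c_n\big(A(1+n/k_n)\big)^{-k_n}\ge\big(\alpha_n/(2A)\big)^{k_n}\to\infty.$$
Apply Theorem 5.1. □

Theorems 4.4 and 5.3 hold along subsequences with the same proofs. We use this in deriving the two remaining statements announced at the beginning.

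**COROLLARY 5.4.** *For any integers $k_n\ge1$, put*
$$\ell_n=\tfrac12\min\{k_n\log(1+n/k_n),\ n/\log n\},$$
*and fix $\eta\in(0,1)$. Some algorithms with $k_n$ rounds and budget $n$ satisfy $P(\Delta_n\le e^{-(1-\eta)\ell_n})\to1$. All such algorithms satisfy $P(\Delta_n\le e^{-(1+\eta)\ell_n})\to0$.*

**PROOF.** Write $z=n/k_n$, and note that $\ell_n\to\infty$. First take $\log c_n=(2-\eta)\ell_n$, so that $\beta_n\le1-\eta/2$. Along subsequences with $z\to\infty$, we have $\alpha_n\le(1+z)^{1-\eta/2}/z\to0$. Where $z$ is bounded, $\alpha_n\sim(\log c_n)/n\to0$. So Theorem 4.4 applies.

Next take $\log c_n=2(1+\eta)\ell_n$. If the second term attains the minimum, then $\beta_n=1+\eta$. If the first does, then $z\to\infty$ and $\alpha_n=((1+z)^{1+\eta}-1)/z\to\infty$. In either case Theorem 5.3 applies. □

For $k_n\sim an/(\log n\log\log n)$ with $a>0$, we obtain $\ell_n\sim\min\{a,1\}\,n/(2\log n)$. The threshold for the sequential exponent is therefore exactly $a=1$.

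**COROLLARY 5.5.** *Fix $\delta\in(0,1)$, and let $N(\varepsilon,k)$ be the smallest budget with which some $k$-round algorithm has error at most $\varepsilon$ with probability at least $1-\delta$. For all sufficiently small $\varepsilon$ and all $k\ge1$, the ratio of $N(\varepsilon,k)$ to (1.3) lies between two positive constants depending only on $\delta$.*

**PROOF.** Denote (1.3) by $F$. Suppose that $N/F\to\infty$ along a sequence with $\varepsilon\to0$. Choose $y\ge1$ with $\tanh^2(y\sqrt2)>1-\delta$, and put $n=N-1$ and $c_n=y^2\varepsilon^{-2}$. Then $k(c_n^{1/k}-1)\le y^2(F+1)$, so $\alpha_n\to0$. Also $\beta_n\to0$, by the second term of $F$. Theorem 4.4 contradicts the minimality of $N$.

Suppose instead that $N/F\to0$. Choose $n\ge N$ with $n\to\infty$ and $n/F\to0$, and put $c_n=\varepsilon^{-2}$. Along a subsequence, either $\alpha_n\to\infty$ or $\beta_n\to\infty$. This contradicts Theorem 5.3. □

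## 6. Concluding remarks

The algorithms of Calvin (1997) need no horizon, store only two observations, and use function values only through comparisons. Ours use the budget $n$, store the live intervals, and rely on the known variance of the path. The lower bounds allow all of these resources, as well as randomization and batch sizes that depend on the data.

When $\alpha_n$ stays between two positive constants, we have not identified the best attainable distribution of $\sqrt{c_n}\Delta_n$. Correspondingly, the leading constant in the first term of (1.3) is unknown.

For growing $k$, our upper bounds hold in probability. The mean error is sensitive to rare failures, and its dependence on $k$ in that range is not settled here.
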